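# A Short Proof of the Guarantees for Probabilistic Fairness Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fairness verifier that works by sampling is only as trustworthy as the statistical argument behind it. Bastani, Zhang, and Solar-Lezama proved that their verifier VeriFair errs with probability at most a prescribed $\Delta$, and that it terminates almost surely on well-defined instances. Their proof imports an adaptive concentration inequality of iterated-logarithm type. We give a short proof of both guarantees from first principles, including that inequality with its original constants. The idea is that a misleading sequence of samples would be far more likely under a different population, and under any population disjoint events have total probability at most one. The proof uses no moment generating functions, martingale theorems, or division of time into epochs. It bounds the error of the unmodified algorithm by $\Delta/4$.

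## 1 Introduction

Many fairness requirements on classifiers are inequalities between the rates at which different groups receive a favorable decision. For a large model these rates are hard to compute but easy to estimate. VeriFair [Bastani et al. 2019] draws samples until confidence intervals around its estimates are narrow enough to decide the specification. Its main theorem (Theorem 5.5 of that paper) says that

$$\Pr[\text{the algorithm returns a wrong answer}]\le\Delta. \tag{1}$$

A companion result (their Theorem 5.2) says that an answer is returned with probability $1$, except on degenerate instances.

The difficulty in (1) is that the algorithm inspects its intervals after every sample, with no bound on the number of samples. Bastani et al. handle this by citing an inequality of Zhao et al. [2016]. The usual proof of that inequality combines Hoeffding's lemma, a martingale maximal inequality, and a union bound over geometrically growing epochs. Bastani et al. then propagate failure probabilities through the specification. For termination they use a second concentration inequality and a second, quantitative induction.

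Our goal is to shorten this whole chain, including the cited part. We apply the classical likelihood-ratio method [Ville 1939; Wald 1945; Robbins 1970] directly to the bit strings that the verifier sees. The probabilistic content then reduces to two facts: disjoint events have total probability at most $1$, and $t(1-t)\le 1/4$. Our contributions are as follows:

- We prove the concentration inequality used by VeriFair with elementary calculus alone (Section 4.2).
- We replace the two probabilistic inductions with one deterministic statement about interval arithmetic (Section 4.3).
- We deduce termination, soundness, and precision in a few lines each, for specifications with any number of random variables (Section 5).

Complete proofs are in Appendix A. They rely on no cited result.

## 2 Motivating Example

Consider the hiring example that Bastani et al. adapt from Albarghouthi et al. [2017]. A classifier makes offers to minority and majority applicants at rates $\mu_{\text{min}}$ and $\mu_{\text{maj}}$, and the specification is $\mu_{\text{min}}/\mu_{\text{maj}}\ge0.8$. For each group, the verifier sees a growing string of bits recording which sampled applicants received offers. It can err only if, at some time, one of these strings is *bad*, meaning that its confidence interval misses the true rate.

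We cannot bound the probability of this event by adding fixed-time bounds. For the intervals that VeriFair uses, the inequality of Hoeffding [1963] gives a bound of order $(\log n)^{-1.2}$ at time $n$, and these bounds have infinite sum.

Instead, we compare populations. Suppose that a true rate is $0.5$, but we see a string of length $1000$ with $600$ ones. This string would be more than $e^{19}$ times as likely under any rate $q\in[0.58,0.6]$. Now cut each run off when its string first becomes bad. The resulting strings describe disjoint events, so their probabilities sum to at most $1$ under *every* rate $q$. Each of them is much less likely under the true rate than under a whole interval of other rates. Averaging over $q$ shows that their total probability under the true rate is small.

## 3 Problem Formulation

We use the setting of Bastani et al. [2019].

***Samples.*** The classifier and the population model determine Bernoulli random variables with unknown means $\mu_1,\dots,\mu_k$. For each variable, the verifier receives a stream of i.i.d. samples. We write $\hat\mu_i^{(n)}$ for the average of the first $n$ samples in stream $i$. Different streams need not be independent.

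***Specification language.*** Terms $X$ and specifications $Y$ are given by

$$X::=\mu_i\mid c\mid X+X\mid -X\mid X\cdot X\mid X^{-1},\qquad Y::=X\ge0\mid Y\wedge Y\mid Y\vee Y\mid\neg Y,$$

where $c\in\mathbb R$. We write $[\![X]\!]$ and $[\![Y]\!]$ for their values at the true means. These values are undefined if a division by zero occurs. An answer is *wrong* unless $[\![Y]\!]$ is defined and equal to it.

***Confidence level.*** The user supplies $\Delta\in(0,1]$. This range loses nothing: for larger $\Delta$ the bound (1) is vacuous, and our termination proof does not use $\Delta\le1$.

## 4 Verification Algorithm

We recall the algorithm, and then state the two facts about it that we need.

### 4.1 High-Level Algorithm

Let $m$ be the number of occurrences of the symbols $\mu_i$ in $Y$. We discard variables that do not occur, so $k\le m$. Set $\delta=\Delta/\max\{m,1\}$ and

$$\varepsilon(\delta,n)=\sqrt{\frac{\frac35\log(1+\log_{1.1}n)+\frac59\log(24/\delta)}{n}}. \tag{2}$$

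An *environment* $\Gamma=(E_1,\dots,E_k;\rho)$ consists of estimates $E_i\in\mathbb R$ and a radius $\rho\ge0$. Given $\Gamma$, the rules in Figure 1 try to assign a center and a radius to each term, and a truth value to each specification.

| Expression | Result | Side condition |
|---|---|---|
| $\mu_i$ | $(E_i,\ \rho)$ | |
| $c$ | $(c,\ 0)$ | |
| $X+X'$ | $(E+E',\ r+r')$ | |
| $-X$ | $(-E,\ r)$ | |
| $X\cdot X'$ | $(EE',\ \lvert E\rvert r'+\lvert E'\rvert r+rr')$ | |
| $X^{-1}$ | $\left(\frac1E,\ \frac{r}{\lvert E\rvert(\lvert E\rvert-r)}\right)$ | $\lvert E\rvert>r$ |
| $X\ge0$ | true | $E-r\ge0$ |
| $X\ge0$ | false | $E+r<0$ |

*Figure 1. The inference rules of VeriFair, where $X$ and $X'$ have results $(E,r)$ and $(E',r')$. A Boolean connective is evaluated as usual once all of its operands have truth values.*

**Algorithm 1** [Bastani et al. 2019]**.** For $n=1,2,\dots$:

1. Draw the next sample from each stream.
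2. Apply the rules to $\Gamma^{(n)}=(\hat\mu_1^{(n)},\dots,\hat\mu_k^{(n)};\varepsilon(\delta,n))$.
3. If they assign a truth value to $Y$, return it.

The original rules also add up failure probabilities along the syntax tree, and the algorithm checks that the total is at most $\Delta$. This total is always $m\delta\le\Delta$, so omitting it changes no execution.

### 4.2 Adaptive Concentration Inequalities

With high probability, all of the intervals for a given stream contain its true mean.

**Theorem 4.1.** *Let $\hat\mu^{(n)}$ be the average of the first $n$ terms of an i.i.d. Bernoulli sequence with mean $p$. For every $\delta\in(0,1]$,*

$$\Pr\big[\,|\hat\mu^{(n)}-p|\ge\varepsilon(\delta,n)\text{ for some }n\ge1\,\big]\le\delta/4.$$

Appendix A.1 proves this by the comparison described in Section 2. Since the bound covers all $n$ at once, it also covers any random $n$. It therefore implies Theorems 4.1 and A.3 of Bastani et al., and it does not presuppose termination.

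### 4.3 Interval Arithmetic for Specifications

The rules cannot be expected to decide an inequality that holds with equality, or to invert zero. The following condition of Bastani et al. excludes these cases.

**Definition 4.2.** An instance is ***well-defined*** if $[\![X]\!]\ne0$ for every subexpression of $Y$ of the form $X^{-1}$ or $X\ge0$.

**Theorem 4.3.** *Fix an instance.*

*(a) If $|E_i-\mu_i|\le\rho$ for all $i$, then the rules do not assign a wrong value to $Y$.*

*(b) If the instance is well-defined, there is an $\eta>0$ such that the rules assign a value to $Y$ whenever $\rho\le\eta$ and $|E_i-\mu_i|\le\eta$ for all $i$.*

This statement involves no randomness. Its proof is in Appendix A.2.

## 5 Theoretical Guarantees

Each guarantee follows from Theorem 4.1 together with one half of Theorem 4.3.

### 5.1 Termination

**Theorem 5.1** (Bastani et al., Theorem 5.2)**.** *On a well-defined instance, Algorithm 1 terminates with probability $1$.*

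The proof, in Appendix A.3, applies Theorem 4.1 at an arbitrarily small confidence parameter, which need not be the one that the algorithm uses. No second concentration inequality is required.

### 5.2 Probabilistic Soundness and Precision

An algorithm is ***probabilistically sound*** if, for every instance and every $\Delta$, it wrongly returns true with probability at most $\Delta$. It is ***probabilistically precise*** if the same holds for false. Like Bastani et al., we obtain both properties by bounding the total probability of a wrong answer.

**Theorem 5.2** (Bastani et al., Theorem 5.5, with $\Delta/4$ in place of $\Delta$)**.** *On every instance, well-defined or not, Algorithm 1 returns a wrong answer with probability at most $\Delta/4$. In particular, it is probabilistically sound and precise.*

The proof is in Appendix A.4. Together, the two theorems show that a well-defined instance is decided correctly with probability at least $1-\Delta/4$.

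## 6 Discussion

***What the proof removes.*** The shortest earlier route that we know to the constants in (2) is the epoch argument. It applies Hoeffding's maximal inequality to each tail on each block $1.1^j\le n<1.1^{j+1}$, and then sums a zeta series. The summation is brief, but the maximal inequality needs its own proof. The table compares the two complete arguments.

| Task | Bastani et al., with the epoch argument | This paper |
|---|---|---|
| Obtain the exponent | Hoeffding's lemma and an optimized exponential parameter | $t(1-t)\le1/4$ |
| Control many times at once | An exponential martingale and a maximal inequality | Disjoint events have total probability at most $1$ |
| Obtain the $\log\log n$ term | A union bound over epochs and tails | One integral |
| Justify the rules | An induction carrying failure probabilities | The same algebra, without probabilities |
| Prove termination | A second concentration inequality and an induction with four tolerances | Theorem 4.1 again, and continuity |

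***Bounded outcomes.*** Bastani et al. remark that their results extend to variables with values in $[0,1]$. Ours do too, as we show in Appendix A.5.

***Limitations.*** We do not reprove the inequality of Zhao et al. for unbounded subgaussian variables, which VeriFair does not use. The factor $1/4$ is a by-product of the proof, and we make no claim that it is sharp.

## 7 Related Work

***Verifying fairness.*** The algorithm, its rules, and its guarantees are due to Bastani et al. [2019]. So are the algebra in Theorem 4.3(a) and the observation that a wrong answer requires an inaccurate estimate. Later work develops other sequential fairness audits [Maneriker et al. 2023; Chugg et al. 2023]. In contrast, we keep the algorithm fixed and simplify its analysis.

***Epoch arguments.*** Finite-time iterated-logarithm bounds go back to Darling and Robbins [1967]. Later versions include those of Jamieson et al. [2014] and Zhao et al. [2016], and the sharper and more general stitched bounds of Howard et al. [2021]. These results treat distributions known only through a bound on the moment generating function. For the bits that VeriFair samples, exact likelihoods are available, and we use them instead.

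***Mixtures of likelihood ratios.*** Our proof of Theorem 4.1 is an instance of the method of mixtures [Ville 1939; Wald 1945]. Weights that concentrate near the true parameter were used to obtain iterated-logarithm bounds by Robbins [1970]. The closest modern arguments are those of Balsubramani [2014], Sato et al. [2016], Koolen [2017], and Orabona [2026]. In particular, Sato et al. read the weight off the desired boundary, and both they and Orabona restrict the mixture to a window near the empirically best parameter. We use both ideas.

Those arguments mix exponential supermartingales or betting strategies. We mix over the bias of the coin itself. The window then always lies in the parameter space, and one estimate of the likelihood covers all sample sizes, all biases, and both tails. Our contribution is the resulting short derivation of the VeriFair guarantees, rather than the method.

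***Elementary ingredients.*** Inequality (4) below is a weighted form of Kraft's inequality, and it is also the first-crossing idea behind Ville's inequality. The estimate (5) is the calculation commonly used to prove Pinsker's inequality for two coins. Theorem 4.3 expresses the standard enclosure and continuity properties of interval arithmetic [Moore 1966].

## 8 Conclusion

We have given a self-contained proof that VeriFair is probabilistically sound and precise, and that it terminates almost surely on well-defined instances. One comparison of likelihoods shows that its intervals are likely to contain the true means at all times. Interval arithmetic then gives both guarantees.

## A Proofs of Theoretical Results

### A.1 Proof of Theorem 4.1

If $p\in\{0,1\}$, then almost surely $\hat\mu^{(n)}=p$ for all $n$, so assume $0<p<1$. For $t\ge1$ and $q\in(0,1)\setminus\{p\}$, put

$$h(t)=\frac{24}{\delta}(1+\log_{1.1}t)^{1.08},\qquad \pi(q)=\frac{1}{|q-p|\;h(|q-p|^{-2})}.$$

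Definition (2) says exactly that $1.8\,n\,\varepsilon(\delta,n)^2=\log h(n)$. Substituting $t=|q-p|^{-2}$ on each side of $p$, and using $\log 1.1<0.096$, we get

$$\int_0^1\pi(q)\,dq\le\int_1^\infty\frac{dt}{t\,h(t)}=\frac{\delta}{24}\cdot\frac{\log1.1}{0.08}\le\frac{\delta}{20}. \tag{3}$$

A bit string $w$ of length $n\ge1$ and average $x$ has probability $P_q(w)=q^{nx}(1-q)^{n(1-x)}$ under a coin of bias $q$. Call $w$ *bad* if $|x-p|\ge\varepsilon(\delta,n)$, and let $B$ be the set of bad strings with no bad proper prefix. An infinite sequence begins with at most one member of $B$. Hence the probability in the theorem equals $\sum_{w\in B}P_p(w)$, and

$$\sum_{w\in B}P_q(w)\le1\qquad\text{for every }q\in(0,1). \tag{4}$$

Fix $w\in B$, with length $n$ and average $x$, and let $d=|x-p|$. Let $I$ be the last fifth of the open segment from $p$ to $x$. For $q\in I$ we have $|x-q|\le d/5$, so $t(1-t)\le1/4$ gives

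$$\log\frac{P_q(w)}{P_p(w)}=\int_p^q\frac{n(x-t)}{t(1-t)}\,dt\ \ge\ 4n\int_p^q(x-t)\,dt=2n\big(d^2-(x-q)^2\big)\ \ge\ 1.8\,nd^2\ \ge\ \log h(n). \tag{5}$$

This also holds when $x<p$, since the sign of $x-t$ and the direction of integration both reverse.

Next, $nd^2\ge\frac59\log24>\frac53$, so $n(q-p)^2\ge\frac{16}{25}nd^2>1$ for $q\in I$. As $h$ is increasing and $|q-p|\le d$, it follows that $\pi(q)\ge1/(d\,h(n))$ on $I$. Combining this with (5),

$$\int_0^1\pi(q)P_q(w)\,dq\ \ge\ \frac d5\cdot\frac1{d\,h(n)}\cdot h(n)P_p(w)=\frac{P_p(w)}5. \tag{6}$$

Sum (6) over $w\in B$. All terms are nonnegative, so (4) and (3) give

$$\sum_{w\in B}P_p(w)\le5\int_0^1\pi(q)\sum_{w\in B}P_q(w)\,dq\le\frac\delta4.\qquad\square$$

### A.2 Proof of Theorem 4.3

***Part (a).*** We show by induction that if a term $X$ has result $(E,r)$, then $[\![X]\!]$ is defined and equals $E+u$ for some $|u|\le r$. This is immediate for leaves, sums, and negations. For products and inverses it follows from

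$$(E+u)(E'+u')-EE'=Eu'+E'u+uu',\qquad\frac1{E+u}-\frac1E=\frac{-u}{E(E+u)},$$

where in the second case the side condition gives $|E+u|\ge|E|-r>0$. Thus $E-r\le[\![X]\!]\le E+r$. Any value assigned to $X\ge0$ is therefore correct, and so is any Boolean combination of such values.

***Part (b).*** Let $\Gamma^*=(\mu_1,\dots,\mu_k;0)$. We show by induction that each term $X$ in $Y$ has a result $(E,r)$ for all $\Gamma$ near $\Gamma^*$, and that $(E,r)\to([\![X]\!],0)$ as $\Gamma\to\Gamma^*$. This holds for leaves. Each arithmetic rule preserves it, because the rule is continuous where it applies and is exact at radius $0$. The rule for $X^{-1}$ does apply near $\Gamma^*$, since $|E|-r\to|[\![X]\!]|>0$.

For each inequality $X\ge0$ in $Y$, both $E-r$ and $E+r$ tend to $[\![X]\!]\ne0$. So one of its two rules applies throughout a neighborhood of $\Gamma^*$. On the intersection of these finitely many neighborhoods, $Y$ receives a value. $\square$

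### A.3 Proof of Theorem 5.1

Take $\eta$ from Theorem 4.3(b), and let $\beta\in(0,1]$. By (2), there is an $n$ such that $\varepsilon(\delta,n)\le\eta$ and $\varepsilon(\beta,n)\le\eta$. Apply Theorem 4.1 with parameter $\beta$ to each stream. With probability at least $1-k\beta/4$, we have $|\hat\mu_i^{(n)}-\mu_i|\le\eta$ for all $i$, in which case the algorithm stops by iteration $n$. Now let $\beta\to0$. $\square$

### A.4 Proof of Theorem 5.2

Apply Theorem 4.1 with parameter $\delta$ to each stream. Outside an event of probability at most $k\delta/4\le\Delta/4$, we have $|\hat\mu_i^{(n)}-\mu_i|\le\varepsilon(\delta,n)$ for all $i$ and all $n$. Then, by Theorem 4.3(a), no iteration returns a wrong answer. $\square$

### A.5 Extension to Bounded Outcomes

Only Theorem 4.1 used the Bernoulli assumption. Let $Z_1,Z_2,\dots\in[0,1]$ be i.i.d. with mean $p$, where again we may assume $0<p<1$. Let $B_n$ be the event that $n$ is the first time at which $|\hat\mu^{(n)}-p|\ge\varepsilon(\delta,n)$, and put

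$$L_n(q)=\prod_{j\le n}\Big(Z_j\,\frac qp+(1-Z_j)\,\frac{1-q}{1-p}\Big).$$

The factors are independent and nonnegative with mean $1$, and the events $B_n$ are disjoint. So for every $N$,

$$\sum_{n\le N}\mathbb E[L_n(q)\mathbf 1_{B_n}]=\sum_{n\le N}\mathbb E[L_N(q)\mathbf 1_{B_n}]\le1,$$

which replaces (4). With $x=\hat\mu^{(n)}$, the weighted AM–GM inequality gives

$$L_n(q)\ge\Big(\frac qp\Big)^{nx}\Big(\frac{1-q}{1-p}\Big)^{n(1-x)}.$$

The right-hand side is the ratio estimated in (5) and (6), and those estimates do not require $nx$ to be an integer. Hence $1\le5\int_0^1\pi(q)L_n(q)\,dq$ on $B_n$. Multiplying by $\mathbf 1_{B_n}$, taking expectations, and summing over $n$ gives $\sum_n\Pr[B_n]\le5\int_0^1\pi(q)\,dq\le\delta/4$. $\square$
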